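\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\be}{\bm{\epsilon}}

\begin{document}

\title{Converse Bounds and Codes for Weakly Private Information Retrieval from Coded or Colluding Servers with Heterogeneous Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weakly private retrieval of one of $K$ messages from $N$ unequally trusted servers under the maximal leakage metric. For replicated, non-colluding servers, Zhao, Huang, Zhou and Tian found the best member of one code family. We prove converses for all single-round zero-error codes, in two more general models. For MDS-coded storage of dimension $\kappa$ and rate $r\le 1/3$, we determine the minimum download overhead within a factor $1-r^{K-1}$ for all per-server leakage budgets, and exactly when no budget exceeds a $1/\kappa$ fraction of the total. For replicated storage with collusion, where a coalition's budget is the sum of its members' budgets, we determine the tradeoff exactly for every pattern with fractional covering number $1/r\ge3$, and for $T$-collusion with $T\le N/2$. In both models our codes are within $2/K$ of the minimum download cost when $r\le1/2$. Some restriction on the storage rate is necessary for exactness. For three messages, a new code violates the exact formula at every rate above $1/2$, and at every rate above $\sqrt2-1$ when $N$ is large.
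\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{Chor} lets a user obtain one of $K$ messages from $N$ servers while hiding which message is wanted. Under perfect privacy, the minimum download per message symbol is $1+r+\cdots+r^{K-1}$ in several basic models. The parameter $r$ equals $1/N$ for replicated storage \cite{SJ}, $T/N$ when any $T$ servers may collude \cite{SJT}, and $\kappa/N$ for storage with an $[N,\kappa]$ MDS code \cite{BU}. For an arbitrary collusion pattern it is the reciprocal of the fractional covering number \cite{YLK}. Optimal codes with short messages appear in \cite{TSC} for replication and in \cite{Zhu,ZTSL} for MDS storage.

Weakly private information retrieval (W-PIR) permits some leakage in return for a smaller download \cite{Samy,ZGT,Lin,Qian}. Zhao, Huang, Zhou and Tian \cite{Zhao} introduced unequal trust in the servers. Their main theorem, for the maximal leakage (Max-L) metric, identifies the best code in their W-PIR$^\#$ family: a probabilistic sharing between a perfectly private code and a direct download from the most trusted server. W-PIR codes for MDS storage were given in \cite{Orvedal}. Anand, Seshadri, Krishnan and Kurri \cite{Anand1} obtained the analogous sharing codes for equally trusted MDS-coded or $T$-colluding servers. They later proved these codes optimal within their own class when $r\le0.60199$ \cite{Anand2}. These optimality statements all concern a restricted class of codes. The general converses of Lin et al.\ \cite{Lin} concern replicated, non-colluding servers, and are tight only in special cases such as $K=2$. The capacity result in \cite{Chen} is for two servers and a different metric.

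In this work we prove converses that place no restriction on the structure of a single-round zero-error code. They allow unequal trust together with either MDS storage or collusion. For $r\le1/3$, and for $T$-collusion with $T\le N/2$, they give the exact tradeoff for every $K$ when the leakage budgets are balanced (MDS storage) or additive (collusion). For MDS storage, a direct download exposes $\kappa$ servers at once, so it cannot take advantage of fewer than $\kappa$ trusted servers. We give a code that can. For $r\le1/3$ and arbitrary budgets, its download overhead is optimal up to a factor $1-r^{K-1}$. For larger $r$ we prove approximate optimality, and show that exact optimality can fail. In particular, MDS storage and $T$-collusion with the same $r$ can have different W-PIR tradeoffs, although their PIR capacities coincide.

Section \ref{sec:pre} defines the models, and Section \ref{sec:code} presents the code. Sections \ref{sec:maxL} and \ref{sec:MI} contain the results for the Max-L and mutual information (MI) metrics. Section \ref{sec:con} lists what remains open. The longer proofs are in the appendices.

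\section{Preliminaries}\label{sec:pre}

\subsection{Information Retrieval Systems}

There are $K\ge2$ independent messages $W_1,\ldots,W_K$, each uniform on $\mathbb F^L$ for a finite field $\mathbb F$. To retrieve $W_k$, the user sends queries $Q_1^{[k]},\ldots,Q_N^{[k]}$, drawn from finite sets independently of the messages. Server $n$ returns a string $A_n$ over $\mathbb F$. This string is a function of its query and its stored data, and its length depends only on the query. The user must recover $W_k$ without error. The download cost $D$ is the maximum over $k$ of the expected total answer length, divided by $L$. Throughout, a \emph{code} is any such scheme, linear or not. We consider two models.

\smallskip\noindent\textit{The coded model.} Fix a linear $[N,\kappa]$ MDS code with $1\le\kappa<N$. Each message consists of $J=L/\kappa$ stripes of $\kappa$ symbols, where $J$ may be chosen freely. Server $n$ stores the $n$-th coded symbol $C_{n,k}[s]$ of every stripe $s$ of every $W_k$. Servers do not collude. We put $r=\kappa/N$.

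\smallskip\noindent\textit{The colluding model.} Every server stores all messages, and $L$ and $\mathbb F$ may be chosen freely. The possible coalitions form a family $\Pc$ of proper subsets of $[1:N]$, which contains all singletons and is closed under taking subsets. A \emph{fractional cover} is a vector $(x_\Tc)_{\Tc\in\Pc}\ge0$ with $\sum_{\Tc\ni n}x_\Tc\ge1$ for every $n$. It is \emph{optimal} if $\sum_\Tc x_\Tc$ takes its minimum value $\tau(\Pc)$. We put $r=1/\tau(\Pc)<1$. Under \emph{$T$-collusion}, $\Pc$ consists of all sets of size at most $T$. Then $r=T/N$, and the \emph{uniform cover}, with weight $1/\binom{N-1}{T-1}$ on each $T$-set, is optimal.

\smallskip
The cases $\kappa=1$ and $T=1$ both give the model of \cite{Zhao}. In either model, write
\begin{align}
D^*=1+r+\cdots+r^{K-1},\qquad \theta(D)=\frac{D^*-D}{D^*-1}.
\end{align}
We use the following theorem of Yao, Liu and Kang \cite[Theorem 1]{YLK}. For replicated storage and any family $\Rc$ of server sets whose union is $[1:N]$, there is a code with download cost $\sum_{j=0}^{K-1}\tau(\Rc)^{-j}$ in which the queries to each member of $\Rc$ have a joint law that does not depend on $k$. The code needs a sufficiently large field and a suitable $L$.

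\subsection{Maximal Leakage and Heterogeneous Trust}

The maximal leakage \cite{Issa} to a set $\Tc$ of servers, and the \emph{exposure} of $\Tc$, are
\begin{align}
\Lc_\Tc=\log_2\sum_q\max_k\Pb\big(Q_\Tc^{[k]}=q\big),\qquad p_\Tc=\frac{2^{\Lc_\Tc}-1}{K-1}\in[0,1].
\end{align}
Both are monotone in $\Tc$. For a uniform index $M$, the quantity $2^{\Lc_\Tc}/K$ is the best probability with which $\Tc$ can guess $M$.

Trust can be expressed by budgets or by weights. Given budgets $\be\in[0,1]^N$, let $D_{\min}(\be)$ be the infimum download cost of codes that satisfy
\begin{align*}
p_n\le\epsilon_n\ \text{ for all } n\quad\text{(coded model)},\qquad
p_\Tc\le\sum_{n\in\Tc}\epsilon_n\ \text{ for all }\Tc\in\Pc\quad\text{(colluding model)}.
\end{align*}
Given weights $\gamma_\Tc\ge0$, let $\rho^*(D)$ be the infimum of $\sum_\Tc\gamma_\Tc2^{\Lc_\Tc}$ over all codes with download cost at most $D$. In the coded model the sum runs over single servers, as in \cite{Zhao}, and we order them so that $\gamma_1\le\cdots\le\gamma_N$. We then write
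\begin{align*}
\Gamma(z)=\min\Big\{\sum_n\gamma_np_n:\ \bm p\in[0,1]^N,\ \sum_np_n\ge z\Big\},\qquad 0\le z\le N.
\end{align*}
This is the piecewise linear interpolation of the values $\Gamma(j)=\gamma_1+\cdots+\gamma_j$.

\section{A Code with Exposed Servers for MDS Storage}\label{sec:code}

\subsection{The Proposed Code Construction}

Let $E$ be a set of $t\le\kappa$ \emph{exposed} servers, which will learn $k$. The other servers will learn nothing. The construction extends the cyclic-shift codes of \cite{TSC,Zhu,ZTSL}, to which it essentially reduces when $t=0$.

Take $J=N-\kappa$. Label the unexposed servers by $i\in\mathbb Z_{N-t}$. Label the stripes by $0,\ldots,J-1\in\mathbb Z_{N-t}$, and treat the other $\kappa-t$ residues as all-zero \emph{dummy} stripes. The user draws $F_1,\ldots,F_K$ independently and uniformly from $\mathbb Z_{N-t}$.
\begin{itemize}
\item The unexposed server $n$ with label $i$ receives $q$, where $q_k=F_k+i$ and $q_l=F_l$ for $l\ne k$. For each $j\in[0:\kappa-t-1]$ it returns $\sum_lC_{n,l}[q_l+j]$.
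\item An exposed server $n$ receives $k$ and $(F_l)_{l\ne k}$. It returns its $J$ symbols of $W_k$ and, for each such $j$, the interference symbol $\sum_{l\ne k}C_{n,l}[F_l+j]$.
\end{itemize}
A sum that involves only dummy stripes is not sent.

\begin{prop}\label{prop:code}
This code is correct, has $p_n=0$ for $n\notin E$, and has download cost
\begin{align}
D_t=1+\frac{\kappa-t}{N-\kappa}\left(1-\Big(\frac{\kappa-t}{N-t}\Big)^{K-1}\right).\label{eq:Dt}
\end{align}
In particular, $D_0=D^*$ and $D_\kappa=1$.
\end{prop}

\begin{proof}
Each unexposed server receives a uniform vector, whatever $k$ is. For fixed $j$, the index $F_k+i+j$ is a dummy for exactly $\kappa-t$ labels $i$. These servers and the exposed ones supply $\kappa$ symbols of the $j$-th interference codeword, so the user can decode and cancel it. Each stripe $s$ of $W_k$ is then seen at the $\kappa-t$ distinct labels $i=s-F_k-j$ and at the $t$ exposed servers, and is decoded.

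The download is $\kappa J=L$ symbols, plus $\kappa$ symbols for each $j$ whose interference involves a non-dummy stripe. Each $j$ has this property with probability $1-((\kappa-t)/(N-t))^{K-1}$.
\end{proof}

If $E$ is drawn independently of $k$ and announced to all servers, the resulting code has $p_n=\Pb(n\in E)$ and download cost $\Eb[D_{|E|}]$.

\subsection{An Example When $N=4$ and $K=\kappa=2$}

Let $E=\{1\}$ and $k=1$, and write $a_n[s]=C_{n,1}[s]$ and $b_n[s]=C_{n,2}[s]$. For $F_1=F_2=0$ the answers are
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Server 1&Server 2&Server 3&Server 4\\\hline
$a_1[0],\ a_1[1],\ b_1[0]$&$a_2[0]+b_2[0]$&$a_3[1]+b_3[0]$&$b_4[0]$\\\hline
\end{tabular}
\end{center}
With probability $1/3$ the stripe $F_2$ is a dummy, and only four symbols are sent. Hence $D=4/3<D^*=3/2$, with leakage to server 1 alone.

\section{WPIR: The Maximal Leakage Setting}\label{sec:maxL}

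\subsection{Main Results}

For the coded model, put $\Lambda(\be)=(\kappa-\sum_n\epsilon_n)^+/(N-\kappa)$.

\begin{theorem}\label{th:coded}
In the coded model, suppose that $r\le1/3$, or $\kappa=1$, or $K=2$.
\begin{enumerate}[(a)]
\item For all budgets $\be$,
\begin{align}
(1-r^{K-1})\Lambda(\be)\le D_{\min}(\be)-1\le\Lambda(\be).\label{eq:coded}
\end{align}
The lower bound is attained if the budgets are balanced, that is, if $\kappa\max_n\epsilon_n\le\sum_n\epsilon_n$.
\item For all weights and all $D\in[1,D^*]$,
\begin{align}
0\le\rho^*(D)-\Big[\sum_n\gamma_n+(K-1)\Gamma\big(\kappa\theta(D)\big)\Big]\le(K-1)\kappa\gamma_\kappa r^{K-1}.
\end{align}
The lower bound is attained if $\gamma_1=\gamma_\kappa$.
\end{enumerate}
\end{theorem}

Thus, up to an error exponentially small in $K$, it is optimal to expose the $\kappa$ most trusted servers one after another as $D$ decreases.

\begin{theorem}\label{th:coll}
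In the colluding model, suppose that $r\le1/3$ or $K=2$, and let $\bm x$ be any optimal fractional cover. Alternatively, suppose $T$-collusion with $T\le N/2$, and let $\bm x$ be the uniform cover. Then every code with download cost at most $D$ satisfies
\begin{align}
\sum_{\Tc\in\Pc}x_\Tc\,p_\Tc\ge\theta(D).\label{eq:master}
\end{align}
Moreover:
\begin{enumerate}[(a)]
\item For all budgets, $D_{\min}(\be)=1+(D^*-1)(1-\sum_n\epsilon_n)^+$.
\item Let $\gamma_{\min}=\min_n\sum_{\Tc\ni n}\gamma_\Tc$. If $\gamma_\Tc\ge\gamma_{\min}x_\Tc$ for all $\Tc$, then
\begin{align}
\rho^*(D)=\sum_\Tc\gamma_\Tc+(K-1)\gamma_{\min}\theta(D),\qquad D\in[1,D^*].
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}
(Connection to \cite{Zhao}.) When $\kappa=1$ or $T=1$, all the conditions above hold automatically, and
\[
\theta(D)=\frac{N^{K-1}(N-(N-1)D)-1}{N^{K-1}-1}.
\]
Part (b) of either theorem then gives the formula of \cite[Theorem 1]{Zhao}, with the minimum taken over all codes.
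\end{remark}

\begin{remark}
(Connection to \cite{Anand1,Anand2}.) The sharing codes of \cite{Anand1} give exposure $r\theta(D)$ to every server, or to every $T$-set. By \eqref{eq:coded} and \eqref{eq:master}, no code has a smaller worst-case exposure when $\kappa\le N/3$ or $T\le N/2$, respectively.
\end{remark}

The proof has two steps. We first reduce both models to the same inequalities between submodular functions. We then use these functions to build explicit rules by which the servers guess the index.

\subsection{A Converse for Arbitrary Codes}

We define \emph{observers} $\Tc_1,\ldots,\Tc_B$ and an integer $\kappa$ with $r=\kappa/B$. In the coded model, the observers are the $B=N$ servers and $\kappa$ is the code dimension. In the colluding model, take a rational optimal cover $\bm x$ with common denominator $\kappa$, and list $\kappa x_\Tc$ copies of each $\Tc$. As in \cite{YLK}, delete servers from these copies until every server lies in exactly $\kappa$ of them. For the uniform cover, the observers are simply all the $T$-sets.

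Fix an index $k$ and a query tuple that has positive probability when $W_k$ is requested. Let $dL$ be its total answer length. With the queries fixed, and entropies in base $|\mathbb F|$, define for $S\subseteq[1:K]$
\begin{align}
f_i(S)=\frac cL H(A_{\Tc_i}\mid W_{S^c}),\qquad g(S)=\frac1LH(A_{1:N}\mid W_{S^c}).
\end{align}
Here the factor $c$ is $\kappa$ in the coded model and $1$ in the colluding model. The function $f_i$ depends only on the queries sent to $\Tc_i$, so observer $i$ can compute it. Call a set function $f$ a \emph{profile} if it is monotone and submodular, $f(\emptyset)=0$, and $f(\{l\})\le1$ for every $l$. All increments of a profile lie in $[0,1]$. We write $S\cup k$ for $S\cup\{k\}$.

\begin{lemma}\label{lem:profile}
Each $f_i$ is a profile. For all $S\not\ni k$ and all $G\subseteq[1:B]$ with $|G|=\kappa$,
\begin{align}
\sum_{i=1}^Bf_i(S\cup k)&\ge\kappa+\sum_{i\in G}f_i(S),\label{eq:A1}\\
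\sum_{i=1}^Bf_i([1:K])&\le\kappa d,\label{eq:A2}\\
\sum_{i\in G}f_i([1:K]\setminus k)&\le\kappa(d-1).\label{eq:A3}
\end{align}
\end{lemma}

\begin{proof}
The answers are functions of the messages, so $f_i(\emptyset)=0$. For $l\notin S$, independence of the messages gives
\[
f_i(S\cup l)-f_i(S)=\frac cL\big[L-H(W_l\mid A_{\Tc_i},W_{(S\cup l)^c})\big],
\]
which is nonnegative and nonincreasing in $S$. Given all messages but $W_l$, the answer $A_{\Tc_i}$ is a function of $L/c$ stored symbols. Hence $f_i(\{l\})\le1$.

Since $W_k$ is decodable, $g(S\cup k)=1+g(S)$ for $S\not\ni k$. Also, for every $S$,
\[
\sum_{i=1}^Bf_i(S)\ge\kappa g(S)\ge\sum_{i\in G}f_i(S).
\]
In the coded model, the first inequality is subadditivity. The second holds because the answers of any $\kappa$ servers are independent given $W_{S^c}$, by the MDS property, as in \cite{BU}. In the colluding model, the first is Shearer's inequality \cite{Shearer} for sets covering each server $\kappa$ times, and the second follows from $f_i\le g$. This proves \eqref{eq:A1}. Bounding entropies by answer lengths gives \eqref{eq:A2}. Finally, \eqref{eq:A1} with $S=[1:K]\setminus k$ and \eqref{eq:A2} give \eqref{eq:A3}.
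\end{proof}

A \emph{guessing rule} assigns real numbers $s_f(1),\ldots,s_f(K)$ to each profile $f$, with $\sum_ks_f(k)^+\le1$. For any such rule and a uniform index $M$,
\begin{align}
\Eb\,[s_{f_i}(M)]=\frac1K\sum_q\sum_k\Pb\big(Q^{[k]}_{\Tc_i}=q\big)\,s_{f_i}(k)\le\frac{2^{\Lc_{\Tc_i}}}K,\label{eq:guess}
\end{align}
where $f_i$ is the profile determined by $q$. It therefore suffices to bound $\sum_is_{f_i}(k)$ from below for each query tuple separately. Three choices of rule give the following bounds.

\begin{prop}\label{prop:conv}
Every code with download cost at most $D$ satisfies the following.
\begin{enumerate}[(i)]
\item $\sum_ip_{\Tc_i}\ge\kappa\theta(D)$, if $r\le1/3$, or $K=2$, or the observers are the $T$-sets under $T$-collusion with $T\le N/2$.
\item $\frac1{BK}\sum_i2^{\Lc_{\Tc_i}}\ge1-(1-r)D$, if $r\le1/2$.
\item $\frac1{BK}\sum_i2^{\Lc_{\Tc_i}}\ge\frac1D-(1-r)$, for every $r$.
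\end{enumerate}
\end{prop}

Part (i) is proved in Appendix \ref{app:exact}, and parts (ii) and (iii) in Appendix \ref{app:approx}.

\subsection{Heterogeneous Trustfulness: Proofs of Theorems \ref{th:coded} and \ref{th:coll}}

\begin{proof}[Proof of Theorem \ref{th:coded}]
Proposition \ref{prop:conv}(i) gives $\sum_np_n\ge\kappa\theta(D)$; the case $\kappa=1$ is covered by $T=1$. Since $D^*-1=(1-r^{K-1})\kappa/(N-\kappa)$, this is the lower bound in (a). By the definition of $\Gamma$, it also gives the lower bound in (b).

For achievability in (a), we may lower the budgets so that $\sum_n\epsilon_n\le\kappa$. The polytope $\{\bm p\in[0,1]^N:\sum_np_n\le\kappa\}$ has integer vertices. Hence some random set $E$ with $|E|\le\kappa$ has $\Pb(n\in E)=\epsilon_n$. By \eqref{eq:Dt}, the download cost is at most $1+\Lambda(\be)$.

Now let the budgets be balanced, and put $\alpha=\sum_n\epsilon_n/\kappa$. If $\alpha\ge1$, the two bounds agree, and if $\alpha=0$, we take $E=\emptyset$. Otherwise $\be/\alpha$ lies in $[0,1]^N$ and sums to $\kappa$, so it is the marginal vector of a random $\kappa$-set. Let $E$ be that set with probability $\alpha$, and empty otherwise. The cost is $\alpha+(1-\alpha)D^*$, which equals the lower bound.

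For (b), put
\[
z=\kappa-(N-\kappa)(D-1)=\kappa\theta(D)+\kappa(1-\theta(D))r^{K-1}\in[\kappa\theta(D),\kappa].
\]
Take budgets that sum to $z$ and attain $\Gamma(z)$. Then $\Lambda(\be)=D-1$, so $\rho^*(D)\le\sum_n\gamma_n+(K-1)\Gamma(z)$. The slope of $\Gamma$ on $[0,\kappa]$ is at most $\gamma_\kappa$, which gives the upper bound. If $\gamma_1=\gamma_\kappa$, the lower bound is attained by taking $E=[1:\kappa]$ with probability $\theta(D)$ and $E=\emptyset$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:coll}]
For rational $\bm x$, inequality \eqref{eq:master} follows from Proposition \ref{prop:conv}(i) and the monotonicity of exposure. Every optimal cover is a convex combination of rational optimal covers, so \eqref{eq:master} holds as stated.

Each server lies in exactly $\kappa$ observers, so the budgets imply $\sum_ip_{\Tc_i}\le\kappa\sum_n\epsilon_n$. Thus $\sum_n\epsilon_n\ge\theta(D)$, which is the converse in (a). For achievability, assume $\sum_n\epsilon_n\le1$. Download $W_k$ directly from server $n$ with probability $\epsilon_n$, and otherwise use the private code of \cite{YLK}, announcing the choice to all servers. This code has $p_\Tc=\sum_{n\in\Tc}\epsilon_n$ and the stated cost.

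In (b), we have $\sum_\Tc\gamma_\Tc p_\Tc\ge\gamma_{\min}\sum_\Tc x_\Tc p_\Tc\ge\gamma_{\min}\theta(D)$. Equality holds for the preceding code when a server attaining $\gamma_{\min}$ has budget $\theta(D)$ and all others have budget zero.
\end{proof}

\subsection{Larger $r$: Approximate Optimality and Its Limits}

\begin{theorem}\label{th:approx}
\begin{enumerate}[(a)]
\item Let $r\le1/2$. For all budgets, $D_{\min}(\be)\in[\bar D-2/K,\ \bar D]$, where $\bar D=1+\Lambda(\be)$ in the coded model and $\bar D=1+(D^*-1)(1-\sum_n\epsilon_n)^+$ in the colluding model.
\item Consider the coded model or $T$-collusion, with any $r$. Let $s^*(D)$ be the infimum, over codes with cost at most $D\in[1,D^*]$, of the largest guessing probability $2^{\Lc_\Tc}/K$ of a server or a $T$-set, respectively. Then
\[
\frac1D-(1-r)\le s^*(D)\le4\Big(\frac1D-(1-r)\Big)+\frac1K.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
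(a) The codes above achieve $\bar D$ for every $r$. Since $2^{\Lc_\Tc}/K\le p_\Tc+1/K$, Proposition \ref{prop:conv}(ii) gives
\[
D-1\ge\frac r{1-r}\Big(1-\frac1\kappa\sum_ip_{\Tc_i}\Big)-\frac1{(1-r)K}.
\]
Now insert the budgets, and use $D\ge1$, $r/(1-r)\ge D^*-1$ and $1-r\ge1/2$.

(b) The lower bound is Proposition \ref{prop:conv}(iii). For the upper bound we use codes of the type in \cite{Anand1}. Put $z=1-(1-r)D\in(0,r]$. We must achieve $4z/D+1/K$.

If $D\le4$, then with probability $z/r$ download directly from $\kappa$ uniformly chosen servers (one server under collusion). Otherwise use a private code. The cost is at most $(1-z)/(1-r)=D$, and the guessing probability is at most $z+1/K$.

If $D>4$, let $u=\lfloor D\rfloor\le K$. Then $(1-r^u)/(1-r)\le D$, so $z\le r^u$. With probability $z/r^u$, run a private code on $W_k$ and $u-1$ uniformly chosen other messages. Otherwise run it on all messages. The cost is again at most $D$, and the guessing probability is at most $z/(ur^u)+1/K$. Since $r>1-1/D$, we have $ur^u\ge\frac45D(1-1/D)^D\ge\frac45(\frac34)^4D>D/4$.
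\end{proof}

For MDS storage, the exact formula does not extend to the whole range $r\le1/2$.

\begin{theorem}\label{th:fail}
Consider the coded model with $K=3$. Suppose that $r>1/2$, or that $r\in(\sqrt2-1,1/2]$ is fixed and $N$ is sufficiently large, or that $(N,\kappa)=(24,12)$. Then some code with download cost $D<D^*$ has $p_n<r\theta(D)$ for every $n$.
\end{theorem}

The code is given in Appendix \ref{app:fail}. When $r\le0.60199$, it beats every code in the class optimized in \cite{Anand2}. Together with Theorem \ref{th:coll}, it shows that $[24,12]$ MDS storage and $12$-collusion among $24$ servers have different tradeoffs.

\begin{remark}
Theorem \ref{th:approx}(a) fails for $r>2/3$ and large $K$. Following the single-server scheme of \cite{LinSingle}, download $W_k$ and one uniformly chosen other message from $\kappa$ fixed servers (one server in the colluding model). This meets budgets of $1/2$ at those servers and $0$ elsewhere, at cost $2$. For these budgets, $\bar D$ tends to $1+r/(2(1-r))>2$.
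\end{remark}

\subsection{Arbitrary Trust in Coalitions}

If coalitions have unrelated budgets, it can be useful to protect only some of them. For $\Rc\subseteq\Pc$, let $r(\Rc)=1/\tau(\Rc)\le r$, with $r(\Rc)=0$ if some server lies in no member of $\Rc$. There is a code that is private against $\Rc$ and has cost at most $1/(1-r(\Rc))$: use \cite{YLK}, or download from an uncovered server. Sharing between these codes is close to optimal when $r$ is small.

\begin{theorem}\label{th:any}
In the colluding model, take any code with cost $D$ and leakages $\Lc_\Tc$. Some probabilistic sharing of the codes just described has cost at most $D/(1-r^2)$, and its leakages $\Lc'_\Tc$ satisfy $2^{\Lc'_\Tc}\le2^{\Lc_\Tc}+1$ for all $\Tc\in\Pc$.
\end{theorem}

\begin{proof}
Let each $\Tc\in\Pc$ guess the least index $l$ that maximizes $f_\Tc(\{l\})=H(A_\Tc\mid W_{\{l\}^c})/L$. For a given $k$ and query tuple, let $\Rc$ be the family of coalitions that guess wrongly. If $\Tc\in\Rc$ guesses $l$, then
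\[
f_\Tc(\{k\})\le f_\Tc(\{l\})\le g([1:K]\setminus k)\le d-1.
\]
If $\Rc$ covers all servers, Shearer's inequality for an optimal cover of $\Rc$ gives $1=g(\{k\})\le\tau(\Rc)(d-1)$. So $d\ge1+r(\Rc)$ in all cases. For a uniform index, the random family $\Rc$ thus satisfies $\Eb[1+r(\Rc)]\le D$ and $\Pb(\Tc\notin\Rc)\le2^{\Lc_\Tc}/K$.

Now draw $\Rc$ from this law independently of the desired index, announce it, and use the code for $\Rc$. Then $2^{\Lc'_\Tc}\le1+K\,\Pb(\Tc\notin\Rc)$, and the cost is at most $\Eb[1/(1-r(\Rc))]\le\Eb[1+r(\Rc)]/(1-r^2)$.
\end{proof}

\section{WPIR: The Mutual Information Setting}\label{sec:MI}

Let $\rho^*_{\rm MI}(D)$ be the infimum of $\sum_n\gamma_nI(M;Q_n^{[M]})$ over all codes with cost at most $D$, with $M$ uniform and information measured in bits. For unequal weights, \cite{Zhao} treats this objective numerically within W-PIR$^\#$. Our converse determines its leading term for large $K$.

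\begin{theorem}
In the coded model with $r\le1/2$, let $D\in[1,D^*]$ and $z=\kappa-(N-\kappa)(D-1)$. Then
\[
\Gamma(z)\log_2K-\sum_n\gamma_n\le\rho^*_{\rm MI}(D)\le\Gamma(z)\log_2K.
\]
\end{theorem}

\begin{proof}
Put $s_n=2^{\Lc_n}/K\in[0,1]$. Fano's inequality gives $I(M;Q_n^{[M]})\ge s_n\log_2K-1$, and Proposition \ref{prop:conv}(ii) gives $\sum_ns_n\ge z$. This proves the lower bound. The code used for the upper bound of Theorem \ref{th:coded}(b) works for every $r$. It has $I(M;Q_n^{[M]})=\Pb(n\in E)\log_2K$, which proves the upper bound.
\end{proof}

\section{Conclusion}\label{sec:con}

We proved Max-L converses for all single-round zero-error codes with MDS storage or collusion. They are tight for balanced or additive budgets when $r\le1/3$, and under $T$-collusion when $T\le N/2$. For MDS storage, the largest rate up to which the exact formula holds for all $N$ and $K$ lies in $[1/3,\sqrt2-1]$, and we have not determined it. The exact tradeoff at finite $K$ also remains open for general unbalanced budgets, for general non-additive coalition budgets, and for servers that are both coded and colluding.

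\appendix

\section{Proof of Proposition \ref{prop:conv}(i)}\label{app:exact}

We build a linear score whose weights come from the recursion of Sun and Jafar \cite{SJ}. That recursion was adapted to W-PIR in a different way in \cite{Lin}. The score alone need not give a guessing rule when an observer's answer is long, so we subtract a penalty. We then show that the extra download caused by long answers covers the penalty.

Put $m=K-1$ and $Z=1+r+\cdots+r^{m-1}$, so that $D^*-1=rZ$. The weights $w_j=r^{m-1-j}/Z$, $j\in[0:m-1]$, are increasing and sum to one. For a profile $f$ and $k\ne l$, let $\Eb_j$ denote the average over $j$-subsets $S$ of $[1:K]\setminus\{k,l\}$. Define
\begin{align*}
\psi_f(k,l)=\sum_{j=0}^{m-1}w_j\,\Eb_j[f(S\cup k)-f(S\cup l)],\qquad u_f(k)=\frac1m\sum_{l\ne k}\psi_f(k,l).
\end{align*}

\begin{lemma}\label{lem:rule}
Let $\pi_f(k)\ge0$. If $K\ge3$, assume that
\begin{align}
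\pi_f(k)+\pi_f(l)\ge f([1:K])-1\quad\text{for all }k\ne l.\label{eq:pair}
\end{align}
Then $s_f(k)=\big(1+m(u_f(k)-\pi_f(k))\big)/K$ is a guessing rule.
\end{lemma}

\begin{proof}
Write $\phi=f([1:K])$. By monotonicity,
\[
\psi_f(k,l)\le\chi(k,l):=\sum_jw_j\,\Eb_j[f(S\cup k)-f(S)]\in[0,1].
\]
Fix $l$. Let $\delta_j$ be the expected $(j+1)$-th increment of $f$ along a uniformly random ordering of $[1:K]\setminus l$. Submodularity makes $\delta_j$ nonincreasing, while $w_j$ is increasing. Chebyshev's sum inequality therefore gives
\[
\sum_{k\ne l}\chi(k,l)=m\sum_jw_j\delta_j\le\sum_j\delta_j=f([1:K]\setminus l)\le\phi.
\]
Let $U\subseteq[1:K]$ and $\eta=(K-|U|)/m$. Since $\psi_f$ is antisymmetric,
\[
\sum_{k\in U}u_f(k)=\frac1m\sum_{l\notin U}\sum_{k\in U}\psi_f(k,l)\le\eta\min\{|U|,\phi\}.
\]
We claim that $\sum_{k\in U}(u_f(k)-\pi_f(k))\le\eta$. This is immediate if $|U|\le1$ or $|U|=K$. Otherwise $K\ge3$ and $\eta\le1$, and \eqref{eq:pair} bounds the sum by $\eta\phi-(\phi-1)^+\le\eta$. Hence $\sum_{k\in U}s_f(k)\le(|U|+m\eta)/K=1$ for every $U$.
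\end{proof}

Now fix $k$ and a query tuple. Write $\phi_i=f_i([1:K])$, $y_i=f_i([1:K]\setminus k)$ and $\pi_i=\pi_{f_i}(k)$. Let $a_j$ and $b_j$ be the averages of $\sum_if_i(S\cup k)$ and $\sum_if_i(S)$ over $j$-subsets $S$ of $[1:K]\setminus k$. Averaging \eqref{eq:A1} over $S$ and $G$ gives $a_j\ge\kappa+rb_j$. Since $rw_j=w_{j-1}$ and $b_0=0$, the following sum telescopes:
\begin{align}
\sum_iu_{f_i}(k)=\sum_{j=0}^{m-1}w_j(a_j-b_{j+1})\ge\kappa+\sum_{j=0}^{m-1}w_j(rb_j-b_{j+1})=\kappa-\frac1Z\sum_iy_i=\kappa\theta(d)+\frac XZ.\label{eq:tele}
\end{align}
Here $X=\sum_i(d-1-y_i)$, which is nonnegative by averaging \eqref{eq:A3} over $G$.

It remains to choose a penalty allowed by Lemma \ref{lem:rule} such that, for every tuple,
\begin{align}
X\ge Z\sum_i\pi_i.\label{eq:pay}
\end{align}
Indeed, \eqref{eq:guess} says that $p_{\Tc_i}\ge\Eb[u_{f_i}(M)-\pi_{f_i}(M)]$. Summing over $i$ and using \eqref{eq:tele} and \eqref{eq:pay} then gives $\sum_ip_{\Tc_i}\ge\kappa\,\Eb[\theta(d)]\ge\kappa\theta(D)$.

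\smallskip\noindent\textit{The case $K=2$.} Take $\pi_f=0$.

\smallskip\noindent\textit{The case of $T$-collusion with $T\le N/2$.} Take $\pi_f(k)=\frac12(f([1:K])-1)^+$, which satisfies \eqref{eq:pair}. We have $y_i\le g([1:K]\setminus k)\le d-1$. If $\Tc_i$ and $\Tc_{i'}$ are disjoint, then also $y_i+\phi_{i'}\le\phi_i+\phi_{i'}\le d$. Thus $d-1-y_i\ge2\pi_{i'}$. Averaging over ordered pairs of disjoint $T$-sets gives $X\ge2\sum_i\pi_i$. Since $Z<2$, this proves \eqref{eq:pay}.

\smallskip\noindent\textit{The case $r\le1/3$.} Take
\[
\pi_f(k)=\Big(\min\big\{f([1:K]\setminus k)-\tfrac12,\ f([1:K])-1\big\}\Big)^+.
\]
If the second entry attains the minimum for $k$ or for $l$, then \eqref{eq:pair} is clear. Otherwise it follows from $f([1:K]\setminus k)+f([1:K]\setminus l)\ge f([1:K])$. Since $Z<3/2$, it suffices to prove $X\ge\frac32\sum_i\pi_i$.

Let $G$ index the $\kappa$ largest $y_i$, and let $t=\min_{i\in G}y_i$. By \eqref{eq:A3} and $\kappa=rB$,
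\begin{align}
X\ge\frac1r\sum_{i\in G}(y_i-t)-\sum_i(y_i-t)\ge\sum_i\big[2(y_i-t)^++(t-y_i)^+\big].\label{eq:X1}
\end{align}
If $t\le1/2$, this gives $X\ge2\sum_i\pi_i$, and we are done. Suppose that $t>1/2$. By \eqref{eq:A2}, $Bd\ge3\sum_i\phi_i$, so
\begin{align}
X\ge\sum_i(3\phi_i-y_i-1).\label{eq:X2}
\end{align}
Add $t$ times \eqref{eq:X2} to \eqref{eq:X1}. It then suffices to show that
\[
h(t):=2(y-t)^++(t-y)^++t(3\phi-y-1)-\tfrac32(1+t)\pi\ge0
\]
for all $t\ge1/2$ and $0\le y\le\phi$, where $\pi=(\min\{y-\frac12,\phi-1\})^+$.

The function $h$ is piecewise linear, with its only breakpoint at $y$. Its final slope is $3\phi-y-\frac32\pi\ge0$. So we need only check $t=1/2$, and $t=y$ when $y>1/2$. Using $\phi\ge y$,
\[
h(\tfrac12)\ge3(y-\tfrac12)^+-\tfrac94\pi\ge0,\qquad h(y)\ge y(2\phi-1)-\tfrac32(1+y)\pi.
\]
If $y>1/2$ and $\pi=0$, the last expression is positive. If $\pi>0$, then $\phi\ge1+\pi$ and $y\ge\pi+\frac12$, so
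\[
h(y)\ge y\Big(1+\frac\pi2\Big)-\frac32\pi\ge\frac{\pi^2}2-\frac\pi4+\frac12>0.
\]
This proves \eqref{eq:pay} and completes the proof. \qed

\section{Proof of Proposition \ref{prop:conv}(ii) and (iii)}\label{app:approx}

\noindent\textit{Part (ii).} For a profile $f$, define
\[
e(k)=f([1:k])-f([1:k-1]),\qquad\Delta(k)=f([1:K]\setminus k)-f([1:k-1]),
\]
and let $s_f(k)=e(k)(1-\Delta(k))^+$. To see that this is a guessing rule, put $R_k=f([1:K])-f([1:k])$. Submodularity gives $R_k\le\Delta(k)$. Let $k_0$ be the first index with $R_{k_0}<1$. Earlier indices have $s_f(k)=0$, and $s_f(k_0)\le1-R_{k_0}$. Later indices contribute at most $\sum_{k>k_0}e(k)=R_{k_0}$. So the total is at most one.

Fix $k$ and a query tuple. Let $e_i$ and $\Delta_i\ge0$ be the values of $e(k)$ and $\Delta(k)$ for $f_i$, and let $y_i=f_i([1:K]\setminus k)$. Let $I$ index the $B-\kappa$ largest $\Delta_i$. Note that $|I|\ge\kappa$, because $r\le1/2$. By \eqref{eq:A1}, with $S=[1:k-1]$ and $G$ the complement of $I$,
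\[
\sum_ie_i\ge\kappa-\sum_{i\in I}(y_i-\Delta_i).
\]
The right side is at most $\kappa$. So the same bound holds for any $e'_i\in[0,e_i]$ with $\sum_ie'_i=\min\{\kappa,\sum_ie_i\}$. Since $e'_i\le1$ and $\sum_ie'_i\le|I|$, we have $\sum_ie'_i\Delta_i\le\sum_{i\in I}\Delta_i$. Hence
\[
\sum_is_{f_i}(k)\ge\sum_ie'_i(1-\Delta_i)\ge\kappa-\sum_{i\in I}y_i\ge\kappa-(B-\kappa)(d-1)=B\big(1-(1-r)d\big).
\]
The last inequality averages \eqref{eq:A3} over the $\kappa$-subsets of $I$. Taking expectations and applying \eqref{eq:guess} proves (ii).

\smallskip\noindent\textit{Part (iii).} Now put $y(k)=f([1:K]\setminus k)$, $e(k)=f([1:K])-y(k)$ and $s_f(k)=e(k)/(1+y(k))$. This is a guessing rule, because $\sum_le(l)\le f([1:K])\le1+y(k)$ for every $k$.

Fix $k$ and a query tuple, and write $e_i,y_i$ for these values at $f_i$. Let $G$ index the $\kappa$ largest $y_i$, and let $t=\min_{i\in G}y_i$. Then \eqref{eq:A1} gives $\sum_ie_i\ge\kappa-(B-\kappa)t$. Moreover,
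\[
s_{f_i}(k)\ge\frac{e_i}{1+t}\quad(i\notin G),\qquad s_{f_i}(k)\ge\frac{e_i-1}{1+t}+\frac1{1+y_i}\quad(i\in G).
\]
By \eqref{eq:A3}, both $t$ and the mean of $y_i$ over $G$ are at most $d-1$. Jensen's inequality therefore gives
\[
\sum_is_{f_i}(k)\ge-\frac{(B-\kappa)t}{1+t}+\sum_{i\in G}\frac1{1+y_i}\ge-(B-\kappa)\Big(1-\frac1d\Big)+\frac\kappa d=B\Big(\frac1d-(1-r)\Big).
\]
Since $\Eb[1/d]\ge1/D$, part (iii) follows from \eqref{eq:guess}. \qed

\section{Proof of Theorem \ref{th:fail}}\label{app:fail}

\noindent\textit{The code.} Choose an integer $\nu$ with $\max\{1,2\kappa-N\}\le\nu<\kappa$. Use $J=N-\kappa+\nu$ stripes, so that $\kappa\le J<N$. Put $\xi=\kappa/J\le1$ and $\nu'=\lceil\nu\xi\rceil\le\nu$.

For a nonempty $U\subseteq[1:3]$, a \emph{$U$-block} at server $n$ is a list of $\kappa$ sums $\sum_{l\in U}C_{n,l}[s_{l,j}]$, $j\in[1:\kappa]$, that uses $\kappa$ distinct stripes of each message in $U$. To retrieve $W_k$, the user secretly draws $U\subseteq[1:3]\setminus k$, each set with probability $\alpha_{|U|}$, where
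\begin{align}
J\alpha_0=(\kappa-\nu)\alpha_1,\qquad(N-\kappa)\alpha_1=(\kappa-\nu')\alpha_2,\qquad\alpha_0+2\alpha_1+\alpha_2=1.\label{eq:bal}
\end{align}
The following roles are then assigned to the servers uniformly at random.
\begin{itemize}
\item If $U=\emptyset$, then $J$ servers return a $\{k\}$-block, and the others return nothing.
\item If $U\ne\emptyset$, then $N-\kappa$ servers return a $(U\cup k)$-block, and $\kappa$ servers return a $U$-block.
\item If $|U|=1$, then $\nu$ of these $\kappa$ servers also return a $\{k\}$-block. Their two blocks are requested in the order of the message indices.
\item If $|U|=2$, then $\nu'$ of these $\kappa$ servers also return separate symbols of $W_k$, at most $J$ each and $\nu\kappa$ in total. This is possible because $\nu'J\ge\nu\kappa$.
\end{itemize}
For $l\in U$, all servers use the same stripes $s_{l,j}$. In every case there are $\kappa J$ occurrences of symbols of $W_k$, with at most $J$ at any server. Number them consecutively, server by server, and assign stripes by reducing these numbers modulo $J$. Finally, relabel the stripes of each message by an independent, secret, uniform permutation.

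The $\kappa$ servers that return $U$-blocks determine the interference, and each stripe of $W_k$ occurs at $\kappa$ distinct servers. So the code is correct. Its cost is $D=1+\xi(2\alpha_1+\alpha_2)$.

\smallskip\noindent\textit{The leakage.} A query that consists only of blocks is uniform given the types of those blocks. By \eqref{eq:bal}, the expected number of servers asked for just one block of a given type does not depend on $k$. Neither does the expected number of empty queries. The expected number asked for an $\{l\}$-block and an $\{l'\}$-block is $\nu\alpha_1$ if $k\in\{l,l'\}$, and zero otherwise. The remaining queries reveal $k$, and their expected number is $\nu'\alpha_2$. Hence $\sum_n(2^{\Lc_n}-1)=\nu\alpha_1+2\nu'\alpha_2$. All servers have the same exposure $p$, so $Np=\nu\alpha_1/2+\nu'\alpha_2$.

\smallskip\noindent\textit{The comparison.} Put $\beta=\alpha_2/\alpha_1=(N-\kappa)/(\kappa-\nu')$ and $\omega=r/(1+r)$. From $\kappa=\xi(N-\kappa+\nu)$ and $\beta\kappa=N-\kappa+\beta\nu'$ we obtain
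\[
\kappa-\frac{\xi N}{1+r}=\xi(\nu-\kappa\omega),\qquad\kappa-(2+\beta)\kappa\omega=-\beta\nu'\omega.
\]
Using these identities, \eqref{eq:bal}, and $D^*-1=r(1+r)$,
\begin{align}
\frac{\kappa\theta(D)-Np}{\alpha_1}
&=\xi(\kappa-\nu)+(2+\beta)\Big(\kappa-\frac{\xi N}{1+r}\Big)-\frac\nu2-\beta\nu'\notag\\
&=\nu\Big(\xi-\frac12\Big)-\beta(\nu'-\nu\xi)-\beta\nu'\xi\omega.\label{eq:gain}
\end{align}
It suffices to make \eqref{eq:gain} positive, since then $0\le p<r\theta(D)$, which also gives $D<D^*$.

If $r>1/2$, take $\nu=2\kappa-N$. Then $\xi=\beta=1$ and $\nu'=\nu$, so \eqref{eq:gain} equals $\nu(\frac12-\omega)>0$.

If $r\le1/2$ is fixed, take $\nu=\lfloor\sqrt N\rfloor$. As $N\to\infty$, both $\xi$ and $\nu'/\nu$ tend to $r/(1-r)$, and $\beta\xi$ tends to $1$. So \eqref{eq:gain}, divided by $\nu$, tends to $r/(1-r^2)-1/2$. This is positive for $r>\sqrt2-1$.

If $(N,\kappa)=(24,12)$, take $\nu=1$. Then \eqref{eq:gain} equals $\frac{11}{26}-\frac{12}{143}-\frac{48}{143}=\frac1{286}>0$. \qed

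\end{document}
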